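# Uniformly Quadratic Newton Methods for Electronic Structure Calculations with the Local Density Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Grassmann Newton method of Dai, Zhang and Zhou for the Kohn–Sham energy in the local density approximation (LDA). Its known quadratic rate requires a Lipschitz Hessian and has discretization-dependent constants. The LDA Hessian is only $2/3$-Hölder continuous, for which general theory gives order $5/3$. For a local potential and a nondegenerate minimizer with nonnegative lowest orbital, we prove that the method is nevertheless quadratic on a box, uniformly in the grid spacing and in the continuum. In exponentially weighted norms the quadratic rate is also uniform in the box size, including $\mathbb R^3$, provided that the grid is fine enough and the extreme occupied eigenvalues satisfy $\lambda_1>9\lambda_N$. Without the weight, the exact one-step order on $\mathbb R^3$ is $5/3$. Finally, a pointwise correction of the Newton equation gives a uniform quadratic rate under nondegeneracy alone, for general discretizations and nonlocal potentials.

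## 1. Introduction

Kohn–Sham density functional theory is a standard tool for computing ground states of molecules and solids. It leads to a nonlinear eigenvalue problem, or to the minimization of an energy over orthonormal orbitals. The first formulation is commonly treated by self-consistent field iterations, whose convergence is known under gap and boundedness conditions [13].

Several methods are available for the minimization problem. A conjugate gradient method is analyzed in [5]. The splitting method of [12] converges globally for the LDA energy on a fixed mesh, with a local linear rate under a nondegeneracy condition. Riemannian Newton methods are studied in [19] for a model without exchange-correlation, in [10] for general manifolds, and in [14] for non-isolated minima. They are formulated in infinite dimensions and tested numerically in [2].

Our starting point is the theorem of Dai, Zhang and Zhou [6, §3.2]: an inexact Newton method with backtracking converges quadratically near a nondegenerate minimizer of the discretized energy. It assumes a bounded third derivative or a Lipschitz Hessian, and its constant grows like the fourth power of a bound on the second and third derivatives. On a grid of spacing $h$ this bound is at least of order $h^{-2}$. Moreover, the third derivative of the exchange term $\rho^{4/3}$ with respect to the orbitals has size $\rho^{-1/6}$. This blows up at a Dirichlet boundary and in the tail of a molecule, so the smoothness hypothesis fails for the continuous model.

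General results do not remove this difficulty. With an $\alpha$-Hölder derivative, Newton's method has order $1+\alpha$ [11], which is $5/3$ for LDA. Mesh independence principles [4, 16] transfer a rate from the continuous problem to its discretizations but do not raise it. Recent work on Hölder Hessians [17, 18] gives complexity bounds and subquadratic local orders. We know of no quadratic rate for the continuous LDA model with a density that tends to zero.

In this paper, we prove the following results near a nondegenerate minimizer.

1. The method of [6], with residuals measured in energy norms, has a basin of attraction independent of the discretization. Its quadratic constant is controlled by one weighted integral of a negative power of the minimizing density (Theorems 3.5 and 3.6).
2. For the continuous and finite difference models with local potential and nonnegative lowest orbital, this integral is bounded uniformly in $h$. On fine grids it is also bounded uniformly in the box size if $\lambda_1>9\lambda_N$. This is our main result (Theorem 3.10).
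3. On the whole space the weight is necessary. For grid systems with a suitable nodal plane, the factor $9$ is optimal up to $O(h^2)$ (Theorem 3.12).
4. A corrected Newton step is uniformly quadratic without any condition on the density (Theorem 4.1).

We use Agmon's weighted estimates [1], which were applied to Kohn–Sham orbitals in [3], and a comparison of the heat kernel with the ground state in the spirit of [7]. The faster decay of the density on nodal planes, which underlies the third result, is known in chemistry [9]. The corrected step adapts the classical frozen-derivative idea [15].

Section 2 fixes the model and the assumptions. Section 3 analyzes the Newton method, and Section 4 treats the corrected step and the inner solver. Section 5 concludes. Two estimates on the orbitals are proved in Appendix A.

## 2. Preliminaries

Throughout, $N$ is the number of orbitals, $K\ge1$ is the constant in our assumptions, and $\eta\in(0,\frac12)$ is the Armijo parameter. Unless stated otherwise, **the positive constants $C,c,\delta,\zeta$ depend only on $K$, $N$ and $\eta$.**

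### 2.1. Kohn–Sham model

Let $\Omega$ be a domain, a periodic cell or a grid. On a grid, integrals are sums weighted by the cell volume. Let $X\subset L^2(\Omega)$ be a real Hilbert space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The duality pairing $\langle\cdot,\cdot\rangle$ extends the $L^2$ product.

We regard $U=(u_1,\dots,u_N)\in X^N$ as a row, with $\|U\|^2=\sum_i\|u_i\|^2$. We write $U^TF=(\langle F_j,u_i\rangle)_{ij}$, $U\cdot D=\sum_i u_iD_i$ and $\rho=|U|^2$, where $|\cdot|$ is the Euclidean or Frobenius norm. The energy is
$$E(U)=\frac12\langle AU,U\rangle+\frac14\int\rho\,\mathcal C\rho+\frac12\int e_{xc}(\rho).$$
Here $A$ contains the kinetic and external terms, and $\mathcal C$ is the Hartree operator. This is half of the usual energy, which does not affect the algorithms.

**Assumption 2.1.** The linear operators $A$ and $\mathcal C$ are symmetric, and:

- (a) $\|v\|_{L^2}+\|v\|_{L^6}\le K\|v\|$;
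- (b) $\|Av\|_*\le K\|v\|$ and $\langle Av,v\rangle\ge K^{-1}\|v\|^2-K\|v\|_{L^2}^2$;
- (c) $\|\mathcal Cf\|_{L^\infty}\le K(\|f\|_{L^1}+\|f\|_{L^3})$;
- (d) $e_{xc}(0)=0$, $e_{xc}\in C^3(0,\infty)$, and $|e_{xc}^{(j)}(t)|\le Kt^{4/3-j}$ for $0\le j\le3$.

For Coulomb potentials or bounded nonlocal pseudopotentials, one value of $K$ serves all closed subspaces of $H^1(\mathbb R^3)$. Condition (d) holds for Dirac exchange $-c_xt^{4/3}$, with or without Perdew–Wang correlation.

Put $g(z)=e_{xc}'(|z|^2)z$ for $z\in\mathbb R^N$, and $\mathcal H(U)=A+\mathcal C\rho+e_{xc}'(\rho)$. Then
$$\nabla E(U)=\mathcal H(U)U,\qquad \nabla^2E(U)[D]=AD+(\mathcal C\rho)D+2\,\mathcal C(U\cdot D)\,U+g'(U)D,$$
and $\|\mathcal C(U\cdot D)\|_{L^\infty}\le C\|U\|\|D\|$.

**Lemma 2.2.** *We have $g\in C^1$, $|g'(z)|\le C|z|^{2/3}$, and*
$$|g'(z+y)-g'(z)|\le C\min\{|y|^{2/3},\ |z|^{-1/3}|y|\}.\tag{2.1}$$

*Proof.* By (d), $|g^{(j)}(z)|\le C|z|^{5/3-j}$ for $z\ne0$ and $j\le2$. If $|y|\le|z|/2$, the mean value theorem gives the second bound in (2.1), which is then the smaller one. Otherwise the left side is at most $C|y|^{2/3}\le2^{1/3}C|z|^{-1/3}|y|$. ∎

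By Hölder's inequality in $L^{8/3}$, it follows that $E\in C^2(X^N)$ and that $\nabla^2E$ is $2/3$-Hölder continuous on bounded sets.

### 2.2. Manifold and weights

Let $\mathcal M=\{U\in X^N:U^TU=I\}$, and let $[U]$ be the class of $U$ under right multiplication by orthogonal matrices. The Grassmann tangent space is $\mathcal T_U=\{D\in X^N:U^TD=0\}$. With
$$\Sigma=U^T\nabla E(U),\qquad B_UD=\nabla^2E(U)[D]-D\Sigma,$$
the Grassmann gradient and Hessian are
$$G(U)=\nabla E(U)-U\Sigma,\qquad \nabla_G^2E(U)[D]=B_UD-U(U^TB_UD).$$

We impose the positivity condition of [6] at the minimizer only.

**Assumption 2.3.** There is $U^*\in\mathcal M$ with $\|U^*\|\le K$, $G(U^*)=0$, and $\langle B_{U^*}D,D\rangle\ge K^{-1}\|D\|_{L^2}^2$ for all $D\in\mathcal T_{U^*}$.

After a rotation, $\mathcal H(U^*)U^*=U^*\Lambda$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $\lambda_1\le\dots\le\lambda_N$. Note that $|\lambda_i|\le C$. We write $\rho^*=|U^*|^2$ and $B_*=B_{U^*}$.

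For a measurable weight $w:\Omega\to[1,\infty)$, put $w_k=\min\{w,k\}$, $k=1,2,\dots$.

**Assumption 2.4.** Multiplication by each $w_k$ is bounded on $X$, and for all $k$ and $v\in X$,
$$\|w_kAv\|_*\le K\|w_kv\|,\qquad \langle(\mathcal H(U^*)-\lambda_N)v,w_k^2v\rangle\ge K^{-1}\|w_kv\|^2-K\|v\|^2.\tag{2.2}$$

For $w\equiv1$ this holds automatically after enlarging $K$. Every weighted estimate below therefore has an unweighted version. Define
$$\|v\|_w=\sup_k\|w_kv\|,\qquad\|f\|_{*,w}=\sup_k\|w_kf\|_*.$$
These norms dominate the unweighted ones because $w_1=1$. By monotone convergence, $\|wv\|_{L^\alpha}\le K\|v\|_w$ for $2\le\alpha\le6$.

Let $\Pi Z=Z-U^*(U^{*T}Z)$. We measure the error by
$$d(U)=\|\Pi U\|,\qquad d_w(U)=\|\Pi U\|_w.$$
Both depend only on $[U]$. They control the geodesic distance used in [6], since $\|\Pi U\|_{L^2}$ is the Euclidean norm of the sines of the principal angles.

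We call $U\in\mathcal M$ *aligned* if $U^{*T}U$ is symmetric positive semidefinite. By the polar decomposition, every class has an aligned representative.

**Lemma 2.5.** *Let Assumptions 2.1, 2.3 and 2.4 hold. Then $\|U^*\|_w\le C$, and $\langle B_*D,D\rangle\ge c\|D\|^2$ on $\mathcal T_{U^*}$. If $U$ is aligned, $d=d(U)\le1$, $d_w=d_w(U)$ and $Y=U-U^*$, then*
$$|U^{*T}Y|\le Cd^2,\qquad cd\le\|Y\|\le Cd,\qquad\|Y\|_w\le Cd_w.\tag{2.3}$$

*Proof.* For $v=u_i^*$, the left side of the second inequality in (2.2) is nonpositive. Hence $\|w_ku_i^*\|\le K\|u_i^*\|$.

Next, $\int|U^*|^{2/3}|D|^2\le\|U^*\|_{L^2}^{2/3}\|D\|_{L^2}\|D\|_{L^6}$. Assumption 2.1 and Young's inequality then give $\langle B_*D,D\rangle\ge c\|D\|^2-C\|D\|_{L^2}^2$. Combining this with Assumption 2.3 proves coercivity.

Finally, $S=U^{*T}U$ satisfies $I-S^2=(\Pi U)^T\Pi U$ and $0\le S\le I$. Thus $|S-I|\le Cd^2$. Now (2.3) follows from $Y=\Pi U+U^*(S-I)$ and $\Pi Y=\Pi U$. ∎

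## 3. The Newton method

We need only the following property of the orthogonalization.

**Assumption 3.1.** For $D\in\mathcal T_U$ and $0\le t\|D\|_{L^2}\le1$, there are $N\times N$ matrices $S_1,S_2$ such that
$$\operatorname{ortho}(U,D,t)=US_1+tDS_2\in\mathcal M,\qquad|S_1-I|+|S_2-I|\le Kt\|D\|_{L^2}.$$

This holds for the QR, polar, Wen–Yin and geodesic retractions. For these, $S_1$ and $S_2$ are smooth functions of $t^2D^TD$ that equal $I$ at zero.

The following algorithm is Algorithm 1 of [6]. We measure its residual in a dual norm and use the usual forcing terms [8].

**Algorithm 1.** Fix $q\in(0,1)$ and $U_0\in\mathcal M$. While $G_n=G(U_n)\ne0$:

1. Choose $0\le\sigma_n\le K\|G_n\|_*$ and find $D_n\in\mathcal T_{U_n}$ with
$$\|\nabla_G^2E(U_n)[D_n]+G_n\|_{*,w}\le\sigma_n\|G_n\|_*.\tag{3.1}$$
2. Put $t_n^{\rm init}=-\langle G_n,D_n\rangle/\langle B_{U_n}D_n,D_n\rangle$. Let $t_n$ be the first of $t_n^{\rm init},qt_n^{\rm init},q^2t_n^{\rm init},\dots$ for which
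$$E(\operatorname{ortho}(U_n,D_n,t_n))\le E(U_n)+\eta t_n\langle G_n,D_n\rangle.\tag{3.2}$$
3. Put $U_{n+1}=\operatorname{ortho}(U_n,D_n,t_n)$.

Rotating $U_n$, $D_n$ and $U_{n+1}$ by one orthogonal matrix preserves (3.1), (3.2) and the bound in Assumption 3.1. In analyzing a step, we may therefore assume that the current iterate is aligned.

### 3.1. Convergence

In the next three lemmas, Assumptions 2.1, 2.3, 2.4 and 3.1 hold, $U$ is aligned, and $d=d(U)\le\delta$ with $\delta$ sufficiently small. We write $Y=U-U^*$, $G=G(U)$ and $d_w=d_w(U)$. The weighted statements assume $d_w<\infty$.

By the regularity of $E$,
$$\|G\|_*+|\Sigma-\Lambda|\le Cd,\qquad\|B_U-B_*\|\le Cd^{2/3}.\tag{3.3}$$

We first show stability of the linearized problem. Only the unweighted error has to be small.

**Lemma 3.2.** *We have $\langle B_UD,D\rangle\ge c\|D\|^2$ for $D\in\mathcal T_{U^*}\cup\mathcal T_U$. If $Z\in X^N$ and $B_UZ=U^*\Gamma+f$ for some matrix $\Gamma$, then*
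$$\|Z\|+|\Gamma|\le C(\|f\|_*+|U^{*T}Z|),\tag{3.4}$$
$$\|Z\|_w\le C(\|f\|_{*,w}+|U^{*T}Z|+d_w\|Z\|).\tag{3.5}$$

*Proof.* For $D\in\mathcal T_U$ we have $U^{*T}D=-Y^TD$, so $\|D-\Pi D\|\le Cd\|D\|$. Coercivity on both spaces follows from Lemma 2.5 and (3.3).

Testing the equation with $\Pi Z$ removes $U^*\Gamma$ and gives $c\|\Pi Z\|\le\|f\|_*+C|U^{*T}Z|$. Together with $\Gamma=U^{*T}(B_UZ-f)$, this proves (3.4).

For (3.5), write $B_UZ=\mathcal H(U^*)Z-Z\Lambda+T_1+T_2+T_3$, where
$$T_1=\mathcal C(\rho-\rho^*)Z+(g'(U)-g'(U^*))Z+Z(\Lambda-\Sigma),$$
$$T_2=2e_{xc}''(\rho^*)(U^*\cdot Z)U^*,\qquad T_3=2\,\mathcal C(U\cdot Z)\,U.$$
Here $T_2=0$ where $\rho^*=0$. Let $m=\|w_kZ\|$, which is finite. By (2.1) and Hölder's inequality in $L^{8/3}$,
$$|\langle T_1,w_k^2Z\rangle|\le Cd^{2/3}m^2,$$
$$|\langle T_2,w_k^2Z\rangle|\le C\int|w_kU^*|^{2/3}|Z|^{2/3}|w_kZ|^{4/3}\le C\|Z\|^{2/3}m^{4/3}.$$
Also $|\langle T_3,w_k^2Z\rangle|\le C(1+d_w)\|Z\|m$. Test the equation with $w_k^2Z$, and use (2.2) with $\lambda_i\le\lambda_N$:
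$$K^{-1}m^2\le K\|Z\|^2+Cd^{2/3}m^2+C\|Z\|^{2/3}m^{4/3}+C\big((1+d_w)\|Z\|+|\Gamma|+\|f\|_{*,w}\big)m.$$
For small $\delta$, Young's inequality gives $m\le C((1+d_w)\|Z\|+|\Gamma|+\|f\|_{*,w})$. We insert (3.4) and take the supremum over $k$. ∎

The nonsmooth part of the Newton error is
$$\mathcal R=g(U)-g(U^*)-g'(U)Y=\int_0^1\big(g'(U^*+sY)-g'(U^*+Y)\big)Y\,ds.$$
Comparing both derivatives with $g'(U^*)$ by (2.1), we find
$$|\mathcal R|\le C\min\{|Y|^{5/3},\ |U^*|^{-1/3}|Y|^2\}.\tag{3.6}$$
The first bound and Hölder's inequality imply
$$\|\mathcal R\|_*\le Cd^{5/3},\qquad\|\mathcal R\|_{*,w}\le Cd^{2/3}d_w.\tag{3.7}$$
All other contributions are quadratic, as we show next. In Lemmas 3.3 and 3.4 the constants may also depend on $C_1$.

**Lemma 3.3.** *Let $D\in\mathcal T_U$, $r=\nabla_G^2E(U)[D]+G$ and $Z=Y+D$, and suppose that $\|r\|_*\le C_1d$. Then $\|D\|\le C(\|G\|_*+\|r\|_*)\le Cd$, $|U^{*T}Z|\le Cd^2$, and*
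$$B_UZ=U^*\Gamma+r-\mathcal R+f,\tag{3.8}$$
*where $|\Gamma|\le Cd$, $\|f\|_*\le Cd^2$ and $\|f\|_{*,w}\le Cd\,d_w$.*

*Proof.* The bound on $D$ follows from $\langle B_UD,D\rangle=\langle r-G,D\rangle$ and coercivity. The next bound follows from $U^{*T}Z=U^{*T}Y-Y^TD$ and (2.3).

Expanding the Hartree term of $\nabla E(U-Y)=U^*\Lambda$ gives
$$G=B_UY+U^*(\Lambda-\Sigma)-Q+\mathcal R,\qquad Q=2\,\mathcal C(U\cdot Y)Y+\mathcal C(|Y|^2)U^*.\tag{3.9}$$
Put $M=U^TB_UD$, so that $|M|\le Cd$ and $r=B_UD-UM+G$. Then (3.8) holds with $\Gamma=M+\Sigma-\Lambda$ and $f=YM+Q$. Lemma 2.5 and (3.3) give the stated bounds. ∎

**Lemma 3.4.** *In Lemma 3.3, suppose also that $\|Z\|\le C_1d^{5/3}$ and $|t-1|\le C_1d$. Then $U_+=\operatorname{ortho}(U,D,t)$ satisfies the Armijo condition (3.2), and*
$$\|\Pi U_+-Z\|_w\le Cd\,(d_w+\|Z\|_w).\tag{3.10}$$

*Proof.* Estimate (3.10) follows from Assumption 3.1 and the identity
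$$\Pi U_+-Z=\Pi Y(S_1-I)+\Pi(Z-Y)(tS_2-I)-U^*(U^{*T}Z).$$
Its unweighted version gives $d(U_+)\le Cd^{5/3}$.

The function $V\mapsto E(V)-\frac12\operatorname{tr}(\Lambda V^TV)$ is stationary at $U^*$, has Hessian $B_*$ there, and differs from $E$ by a constant on $\mathcal M$. Hence, for aligned $V$ with $d(V)\le1$,
$$E(V)-E(U^*)=\tfrac12\langle B_*(V-U^*),V-U^*\rangle+O(d(V)^{8/3}).$$
Put $\tau=\langle B_*Y,Y\rangle$, which is at least $cd^2$ by Lemma 2.5. Applying the expansion to $[U]$ and $[U_+]$ yields
$$E(U_+)-E(U)=-\tau/2+O(d^{8/3}).$$
On the other hand, $D=Z-Y$, (3.9) and (2.3) give $t\langle G,D\rangle=-\tau+O(d^{8/3})$. Since $\eta<\frac12$, condition (3.2) holds for small $\delta$. ∎

**Theorem 3.5.** *Let Assumptions 2.1, 2.3, 2.4 and 3.1 hold. There is $\delta>0$ such that, if $d(U_0)\le\delta$, then Algorithm 1 is well defined, never backtracks, and satisfies*
$$c\,d(U_n)\le\|G_n\|_*\le C\,d(U_n),\qquad d(U_{n+1})\le C\,d(U_n)^{5/3}\le\tfrac12d(U_n).$$
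*If $d_w(U_0)<\infty$, then also $d_w(U_{n+1})\le\frac12d_w(U_n)$.*

*Proof.* Consider one step from an aligned $U$ with $d\le\delta$. The Lax–Milgram theorem gives $D\in\mathcal T_U$ whose residual $r$ vanishes on $\mathcal T_U$. Since $U^Tr=0$, this means $r=0$. Thus (3.1) can be satisfied.

For any $D$ satisfying (3.1), we have $\|r\|_{*,w}\le K\|G\|_*^2\le Cd^2$. Lemma 3.3, (3.4) and (3.7) give $\|Z\|\le Cd^{5/3}$. Consequently,
$$cd\le\|Y\|-\|Z\|\le\|D\|\le C\|G\|_*.$$
In particular, $G=0$ only if $d=0$. For $d>0$,
$$|t^{\rm init}-1|=\frac{|\langle r,D\rangle|}{\langle B_UD,D\rangle}\le Cd.$$
By Lemma 3.4, the initial step is accepted and $d(U_+)\le Cd^{5/3}$. Moreover, (3.5), (3.8) and (3.10) give
$$d_w(U_+)\le C\big(d\,d_w+\|\mathcal R\|_{*,w}\big).\tag{3.11}$$
By (3.7) the right side is at most $Cd^{2/3}d_w$. We decrease $\delta$ and conclude by induction. ∎

### 3.2. Convergence rate

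We now use the second bound in (3.6). For $\frac53\le p\le2$, define
$$\Theta_p=\big\|w^{1-p}(\rho^*)^{(5-3p)/6}\big\|_{L^2+L^\infty}.$$
In particular, $\Theta_2^2\le\int w^{-2}(\rho^*)^{-1/3}$.

**Theorem 3.6.** *Under the hypotheses of Theorem 3.5, let $d_w(U_0)<\infty$ and $\Theta_p<\infty$. Then at every step*
$$d_w(U_{n+1})\le C(1+\Theta_p)\,d_w(U_n)^p.$$

*Proof.* Interpolating the two bounds in (3.6) gives
$$w|\mathcal R|\le C\omega\,|wY|^p,\qquad\omega=w^{1-p}|U^*|^{5/3-p}.$$
For any splitting $\omega=\omega_1+\omega_2$ and any $V\in X^N$,
$$\int\omega|wY|^p|V|\le\|\omega_1\|_{L^2}\|wY\|_{L^{2p+2}}^p\|V\|_{L^{2p+2}}+\|\omega_2\|_{L^\infty}\|wY\|_{L^{p+1}}^p\|V\|_{L^{p+1}}.$$
Both $p+1$ and $2p+2$ lie in $[2,6]$, so $\|\mathcal R\|_{*,w}\le C\Theta_pd_w^p$. Since $d\le\min\{1,d_w\}\le d_w^{p-1}$, the claim follows from (3.11). ∎

No condition is placed on the densities of the iterates, which may vanish anywhere. On a fixed finite grid with $\rho^*>0$ we have $\Theta_2<\infty$, and we recover the rate of [6] for LDA.

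### 3.3. Uniformity in the grid and the domain

Let $h\in[0,1]$ and $R\in[1,\infty]$.

- For $h=0$, let $\Omega=(-R,R)^3$, $X=H_0^1(\Omega)$ and $\Delta_0=\Delta$.
- For $h>0$, let $R\in h\mathbb N\cup\{\infty\}$ and $\Omega=(-R,R)^3\cap h\mathbb Z^3$. Functions are extended by zero, $\Delta_h$ is the seven-point Laplacian, and $\|v\|^2=\|v\|_{L^2}^2+\|\nabla_hv\|_{L^2}^2$ with forward differences.

We take $A=-\frac12\Delta_h+V_{ext}$ with a local potential, and $\mathcal Cf=\int k_H(\cdot,y)f(y)\,dy$ with a symmetric kernel.

**Assumption 3.7.** Assumptions 2.1(d), 2.3 and 3.1 hold, and:

- (a) $V_{ext}\le K$, $\|V_{ext}\|_{L^2+L^\infty}\le K$, and $|V_{ext}(x)|\le K/|x|$ for $|x|\ge K$;
- (b) $0\le k_H(x,y)\le K/(|x-y|+h)$ and $e_{xc}'\le0$;
- (c) $\int|x|\rho^*\le K$ and $u_1^*\ge0$.

Condition (a) admits nuclear Coulomb potentials, cut off at scale $h$. By the Perron–Frobenius theorem, we may take $u_1^*\ge0$ whenever $\lambda_1$ is the bottom of the spectrum of $\mathcal H(U^*)$, in particular under the aufbau principle.

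Assumption 2.1 then holds uniformly in $h$ and $R$. Part (a) is the continuous or discrete Sobolev inequality. Part (b) follows from $\|v\|_{L^4}^2\le\|v\|_{L^2}^{1/2}\|v\|_{L^6}^{3/2}$. Part (c) follows by splitting the kernel at $|x-y|=1$, which gives
$$\|\mathcal Cf\|_{L^\infty}\le C(\|f\|_{L^1}+\|f\|_{L^2}).\tag{3.12}$$

Define
$$\gamma_h(a)=\frac{\cosh(ah)-1}{h^2},\qquad\gamma_0(a)=\frac{a^2}2,\qquad\phi_R(x)=\prod_{j=1}^3\cos\frac{\pi x_j}{2R},\qquad\phi_\infty=1.$$
The next two lemmas hold under Assumption 3.7 and are proved in Appendix A.

**Lemma 3.8.** *Let $0\le a\le K$ and $\gamma_h(a)+K^{-1}\le-\lambda_i$. Then $w=e^{a|x|}$ satisfies Assumption 2.4 with $\lambda_i$ in place of $\lambda_N$ and some $C$ in place of $K$. Moreover, $\|u_i^*\|_w\le C$.*

**Lemma 3.9.** *(a) If $R<\infty$, then $u_1^*\ge c_R\phi_R$, where $c_R>0$ depends only on $K,N,R$.*

*(b) If $0<\beta\le K$ and $0<-\lambda_1\le\beta^2/2-1/(2K)$, then $u_1^*\ge c\,\phi_Re^{-\beta|x|}$.*

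For $w=e^{a|x|}$, the norm $\|v\|_w$ is equivalent to $\|e^{a|x|}v\|$, because the multipliers $w_k/w$ are uniformly bounded and Lipschitz. Thus $d_w(U_0)<\infty$ for compactly supported or Gaussian initial orbitals. We can now prove the main result.

**Theorem 3.10.** *Let Assumption 3.7 hold, and let Algorithm 1 start from $U_0$ with $d(U_0)\le\delta$ and $d_w(U_0)<\infty$. The following estimates hold at every step, with $\delta$ independent of $h$ and $R$.*

*(i) If $R<\infty$ and $w\equiv1$, then*
$$d(U_{n+1})\le\zeta_R\,d(U_n)^2,$$
*where $\zeta_R$ may depend on $R$ but not on $h\in[0,1]$.*

*(ii) Let $w=e^{a|x|}$, where $0\le a<b\le K$ and*
$$\gamma_h(a)+K^{-1}\le-\lambda_N\le-\lambda_1\le b^2/2-K^{-1}.\tag{3.13}$$
*Then, with $\zeta$ independent of both $h\in[0,1]$ and $R\in[1,\infty]$,*
$$d_w(U_{n+1})\le\zeta\,d_w(U_n)^p,\qquad p=\min\Big\{2,\ 1+\frac{2b}{3(b-a)}\Big\}.$$

*(iii) Let $\lambda_1-9\lambda_N\ge K^{-1}$ and $w=e^{a|x|}$ with $a=(-\lambda_N-\lambda_1/9)^{1/2}$. There is $h_0=h_0(K,N)>0$ such that, for all $h\in[0,h_0]$ and $R\in[1,\infty]$,*
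$$d_w(U_{n+1})\le\zeta\,d_w(U_n)^2.$$

*Proof.* For $|s|<R<\infty$,
$$\cos\frac{\pi s}{2R}\ge1-\frac{|s|}R\ge\frac{\min\{1,R-|s|\}}{1+|s|}.$$
The function $s^{-2/3}$ is integrable at zero, and on a grid $R-|s|\in\{h,2h,\dots\}$. Using $|x|\ge\sum_j|x_j|/\sqrt3$ and integrating in each coordinate, we obtain for every $\epsilon>0$
$$\int_\Omega\phi_R^{-2/3}e^{-\epsilon|x|}\le C_\epsilon,\quad\text{uniformly in }h\text{ and }R.\tag{3.14}$$

(i) Since $\rho^*\ge(u_1^*)^2$, Lemma 3.9(a) and (3.14) bound $\int(\rho^*)^{-1/3}$ in terms of $K,N,R$. Apply Theorem 3.6.

(ii) The weight is admissible by Lemma 3.8. Apply Lemma 3.9(b) with $\beta=(b^2-K^{-1})^{1/2}$, for which $b-\beta\ge1/(2K^2)$. The definition of $p$ gives $(p-1)a\ge(p-\frac53)b$ and $0\le p-\frac53\le\frac13$. Therefore
$$w^{1-p}|U^*|^{5/3-p}\le C\big(\phi_R^{-1}e^{-(b-\beta)|x|}\big)^{p-5/3}\le C+C\phi_R^{-1/3}e^{-(b-\beta)|x|/3}.$$
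Hence $\Theta_p\le C$ by (3.14), and Theorem 3.6 applies.

(iii) The hypothesis and $\lambda_1\le\lambda_N$ imply $\lambda_N<0$. With $b=3a$,
$$-\lambda_N-\frac{a^2}2=\frac{\lambda_1-9\lambda_N}{18},\qquad\frac{b^2}2+\lambda_1=\frac{\lambda_1-9\lambda_N}2.$$
Since $a\le C$ and $\gamma_h(a)=a^2/2+O(h^2)$, condition (3.13) holds for small $h$ with a larger $K$. For $b=3a$ we have $p=2$. ∎

Because $d\le d_w$, part (iii) also gives R-quadratic convergence in the ordinary $H^1(\mathbb R^3)$ norm. For arbitrary Galerkin spaces on a box, the rate stays uniformly quadratic until the discretization error is reached.

**Corollary 3.11.** *Let $U^\circ$ be a minimizer satisfying Assumption 3.7 with $h=0$ and $R<\infty$. Let $X$ be any closed subspace of $H_0^1(\Omega)$, let $U^*\in X^N$ satisfy Assumption 2.3, and put $\epsilon=\min_P\|U^*-U^\circ P\|$ over orthogonal $P$. For $w\equiv1$ and $d(U_0)\le\delta$,*
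$$d(U_{n+1})\le\zeta_R\,d(U_n)^{5/3}\big(d(U_n)+\epsilon\big)^{1/3},$$
*with $\delta$ and $\zeta_R$ independent of $X$.*

*Proof.* Let $V=U^*-U^\circ P$ attain the minimum. Use the second bound in (3.6) where $|V|\le|U^\circ|/2$, and the first elsewhere. This gives
$$|\mathcal R|\le C|U^\circ|^{-1/3}\big(|Y|^2+|V|^{1/3}|Y|^{5/3}\big).$$
By the proof of Theorem 3.10(i), the $L^2$ norm of $|U^\circ|^{-1/3}$ is bounded in terms of $K,N,R$. Hölder's inequality and (3.11) finish the proof. ∎

### 3.4. Sharpness

In this subsection $R=\infty$ and $\lambda_N<0$, and constants may depend on the particular problem. Define $\kappa_i>0$ by $\gamma_h(\kappa_i)=-\lambda_i$.

**Theorem 3.12.** *Let Assumption 3.7 hold with $e_{xc}(t)=-c_xt^{4/3}$, $c_x>0$, and let $w=e^{a|x|}$ with $0\le a<\kappa_N$. Suppose that Algorithm 1 with $\sigma_0=0$ satisfies $d_w(U_1)\le\zeta d_w(U_0)^p$ for some $p\ge1$ whenever $d_w(U_0)$ is sufficiently small. Then*
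$$p\le1+\frac{2\kappa}{3(\kappa-a)}\tag{3.15}$$
*with $\kappa=\kappa_N$. If $h>0$ and $u_2^*,\dots,u_N^*$ have infinitely many common zeros, then (3.15) also holds with $\kappa=\kappa_1$.*

*Proof.* Fix $a<\beta<\kappa$ and a bounded, compactly supported $\chi\in X\setminus\{0\}$. Let $\xi\in\Omega$ tend to infinity. In the second case, take $\chi$ to be the indicator of the origin and let $\xi$ run through the common zeros. Put
$$s=e^{-\beta|\xi|},\qquad\Phi=(\chi(\cdot-\xi),0,\dots,0).$$
By Lemma 3.8 with a larger $K$, we have $e^{\beta|x|}u_i^*\in L^2$ whenever $\beta<\kappa_i$. In both cases, therefore, $\|U^*\|_{L^2(\operatorname{supp}\Phi)}=o(s)$.

Let $V=s\Pi\Phi$ and $U=U_0=(U^*+V)(I+V^TV)^{-1/2}$. This point is aligned, and
$$\|Y-s\Phi\|\le Cs^2,\qquad0<d\le Cs,\qquad d_w\le Cse^{a|\xi|}\to0.$$
The remainder $\mathcal R$ is a continuous function of $(U^*,Y)$, homogeneous of degree $5/3$. The difference $s^{-1}(U^*,Y)-(0,\Phi)$ tends to zero in $L^2(\operatorname{supp}\Phi)$, and $g'(z)z=\frac53g(z)$. Hence
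$$s^{-5/3}\langle\mathcal R,\Phi\rangle\longrightarrow-\frac23\int g(\Phi)\cdot\Phi=\frac89c_x\int|\chi|^{8/3}>0.$$
Test (3.8) with $\Phi$. Here $r=0$, and the terms containing $\Gamma$ and $f$ are $O(s^2)$. Thus $|\langle B_UZ,\Phi\rangle|\ge cs^{5/3}$.

The only nonlocal term of $B_UZ$ is $2\,\mathcal C(U\cdot Z)U$. It contributes at most $C\|Z\|\|U\|_{L^2(\operatorname{supp}\Phi)}=O(s^{8/3})$. The other terms involve $Z$ only on a ball of fixed radius about $\xi$, so they contribute at most $Ce^{-a|\xi|}\|Z\|_w$. Consequently $\|Z\|_w\ge cs^{5/3}e^{a|\xi|}$, and (3.10) gives
$$d_w(U_1)\ge cs^{5/3}e^{a|\xi|}.$$
Comparing exponents as $|\xi|\to\infty$ yields $p(\beta-a)\le\frac53\beta-a$. We let $\beta\uparrow\kappa$. ∎

**Remark 3.13.** Theorem 3.12 has three consequences.

- For $a=0$ it gives $p\le5/3$. Thus the unweighted quadratic estimate is false in $H^1(\mathbb R^3)$, and the order in Theorem 3.5 is exact.
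- For $N=1$, $h=0$ and $a\le\kappa_1/3$, the order in Theorem 3.10(ii) tends to the bound (3.15) as $b\downarrow\kappa_1$.
- The second case occurs when $N=2$ and $u_2^*$ is odd across a grid plane. We have $\gamma_h(3a)=\gamma_h(a)(3+2h^2\gamma_h(a))^2$. Hence, for such systems, no $a<\kappa_N$ gives a quadratic estimate once $\lambda_1/\lambda_N\ge(3+2h^2|\lambda_N|)^2=9+O(h^2)$.

## 4. Implementation issues

Nonlocal pseudopotentials and high-order stencils may destroy the positivity of $u_1^*$, and core electrons may violate $\lambda_1>9\lambda_N$. A small change in the search direction covers these cases. Throughout this section $w\equiv1$.

### 4.1. Corrected search direction

**Algorithm 2.** At $U=U_n$, with $G=G(U)\ne0$:

1. Find $\hat D\in\mathcal T_U$ with $\|\nabla_G^2E(U)[\hat D]+G\|_*\le\|G\|_*^{4/3}$.
2. Evaluate pointwise $J=g(U+\hat D)-g(U)-g'(U)\hat D$.
3. Find $D\in\mathcal T_U$ with $\|\nabla_G^2E(U)[D]+G+J-U(U^TJ)\|_*\le\|G\|_*^2$.
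4. Backtrack from $t=1$ until (3.2) holds, and put $U_{n+1}=\operatorname{ortho}(U,D,t)$.

Unlike the two-step methods of [15], this algorithm needs no second evaluation of the full gradient.

**Theorem 4.1.** *Let Assumptions 2.1, 2.3 and 3.1 hold. If $d(U_0)\le\delta$, then Algorithm 2 is well defined, accepts $t=1$ at every step, and satisfies*
$$d(U_{n+1})\le\zeta\,d(U_n)^2\le\tfrac12d(U_n).$$

*Proof.* Take $U$ aligned. Both linear problems are solvable by the Lax–Milgram theorem. Lemma 3.3, (3.4) and (3.7) give $\|\hat D\|\le Cd$ and $\|Y+\hat D\|\le Cd^{4/3}$.

Define pointwise $j(y)=g(U+y)-g(U)-g'(U)y$. Then $j(0)=0$, $j(\hat D)=J$ and $j(-Y)=-\mathcal R$. Moreover, $|j'(y)|\le C|y|^{2/3}$ by (2.1). Therefore
$$\|J\|_*\le Cd^{5/3},\qquad\|J+\mathcal R\|_*\le C(\|Y\|+\|\hat D\|)^{2/3}\|Y+\hat D\|\le Cd^2.$$
Let $\tilde r$ be the residual in step 3. The ordinary Newton residual of $D$ is $r=\tilde r-J+U(U^TJ)$. Thus $\|r\|_*\le Cd$, and
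$$r-\mathcal R=U^*(U^TJ)+\big[\tilde r-(J+\mathcal R)+Y(U^TJ)\big].$$
The bracket has dual norm at most $Cd^2$. In (3.8), the first term is absorbed into $U^*\Gamma$. Hence (3.4) gives $\|Y+D\|\le Cd^2$. Lemma 3.4 with $t=1$ and induction complete the proof. ∎

### 4.2. Search direction solver

We solve both linear problems by conjugate gradients on $\mathcal T_U$ in the inner product of $X$, that is, with a projected shifted Laplacian as preconditioner. Step 1 starts from zero and step 3 starts from $\hat D$.

**Proposition 4.2.** *In Theorem 4.1, at most $C\log(2/\epsilon)$ Hessian products in total are needed to reach $\|G_n\|_*\le\epsilon<1$.*

*Proof.* By Lemma 3.2, the condition number is at most $C$. Every residual satisfies $U^Tr=0$, so $\|r\|_*$ is equivalent to the norm of its restriction to $\mathcal T_U$. Thus $k$ inner steps reduce $\|r\|_*$ by a factor at most $C\vartheta^k$, where $\vartheta=\vartheta(K,N)<1$.

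Step 1 needs the reduction factor $\|G\|_*^{1/3}$. Since $\|J\|_*\le Cd^{5/3}\le C\|G\|_*^{4/3}$, the factor $c\|G\|_*^{2/3}$ suffices in step 3. The two steps together use at most $\log\|G\|_*/\log\vartheta+C$ products. Up to an additive constant, this is the bound for one uncorrected solve.

Finally, $\|G_n\|_*$ is comparable to $d(U_n)$, and $\log(1/(\zeta d(U_n)))\ge\log2$ at least doubles at each outer step. Summing these bounds proves the claim. ∎

## 5. Concluding remarks

We have shown that the singularity of LDA at zero density does not prevent uniform quadratic convergence. On a box, the uncorrected method is quadratic uniformly in the grid spacing. On the whole space, its one-step order depends on the spatial decay of the error and on the occupied eigenvalues. The corrected method is uniformly quadratic without either restriction.

The results are local, assume nondegeneracy, and have constants that depend on $N$. Theorem 3.12 concerns one-step estimates, not the asymptotic rate of every individual sequence. The piecewise Perdew–Zunger correlation used in the experiments of [6] has a further singularity at a positive density and is not covered. We report no numerical experiments.

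## Appendix A. Discussions on the decay of the orbitals

Write $\mathcal H(U^*)=-\frac12\Delta_h+W$, where $W=V_{ext}+\mathcal C\rho^*+e_{xc}'(\rho^*)$. For $x\ne0$ and a grid neighbor $x'=x\pm h\mathbf e_j$,
$$0\le|x'|-|x|\mp\frac{hx_j}{|x|}\le\frac{h^2}{2|x|}.\tag{A.1}$$

*Proof of Lemma 3.8.* Each $w_k$ is bounded and Lipschitz, so it is a bounded multiplier on $X$. Put $y=w_kv$ and $s=\log w_k$. For $h=0$,
$$\langle-\Delta v,w_k\varphi\rangle=\int(\nabla y-y\nabla s)\cdot(\nabla\varphi+\varphi\nabla s),\qquad|\nabla s|\le a.$$
For $h>0$, the corresponding term on an edge $(x,x')$ is
$$h^{-2}(e^{s-s'}y'-y)(e^{s'-s}\varphi'-\varphi),$$
where primes denote values at $x'$ and $|s'-s|\le a\big||x'|-|x|\big|\le ah$. These formulas and Assumption 3.7(a) prove the first inequality in (2.2).

For $\varphi=y$, the edge term equals $h^{-2}[(y'-y)^2-2yy'(\cosh(s'-s)-1)]$. We use $2yy'\le y^2+y'^2$ and $\cosh(\theta t)-1\le\theta^2(\cosh t-1)$ for $|\theta|\le1$. By (A.1), the sum of $(|x'|-|x|)^2/(2h^2)$ over the six neighbors is at most $1+C/(1+|x|)$. Thus, for all $h\in[0,1]$,
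$$\langle-\tfrac12\Delta_hv,w_k^2v\rangle\ge\tfrac12\|\nabla_hy\|_{L^2}^2-\int\Big(\gamma_h(a)+\frac C{1+|x|}\Big)y^2.$$
We have $W\ge-|V_{ext}|-K(\rho^*)^{1/3}$. For $L\ge K$, Assumption 3.7(c) gives
$$\int_{|x|>L}(\rho^*)^{1/3}y^2\le(K/L)^{1/3}\|y\|_{L^3}^2.$$
On $\{|x|\le L\}$ we use $|y|\le e^{aL}|v|$. Altogether,
$$\langle(\mathcal H(U^*)-\lambda_i)v,w_k^2v\rangle\ge\tfrac12\|\nabla_hy\|_{L^2}^2+K^{-1}\|y\|_{L^2}^2-CL^{-1/3}\|y\|^2-C_L\|v\|^2.$$
A large fixed $L$ gives the second inequality in (2.2). The choice $v=u_i^*$ gives $\|u_i^*\|_w\le C$. ∎

*Proof of Lemma 3.9.* Write $u=u_1^*$.

*Step 1: the potential.* For $|x|\ge1$, split $\rho^*(y)$ at $|y|=|x|/2$. The inner part contributes at most $C/|x|$ to $\mathcal C\rho^*(x)$. The outer part has $L^1$ norm at most $2K/|x|$ and bounded $L^3$ norm, hence $L^2$ norm at most $C|x|^{-1/4}$. By (3.12) and Assumption 3.7,
$$W(x)\le C(1+|x|)^{-1/4}\qquad\text{on }\Omega.\tag{A.2}$$

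*Step 2: a local lower bound.* Let $\ell\le R$ be finite, and a multiple of $h$ if $h>0$. Suppose that $\ell=R$ or $\ell\ge2K$. Put $\Omega_\ell=\Omega\cap(-\ell,\ell)^3$, so that $\int_{\Omega_\ell}u^2\ge\frac12$. In this step constants may depend on an upper bound for $\ell$.

By (A.2) and $u\ge0$, we have $(-\frac12\Delta_h+\nu)u\ge0$ for some $0<\nu\le C$. Let $H_\ell$ be this operator with Dirichlet conditions on $\Omega_\ell$. The weak maximum principle gives $(1+\epsilon H_\ell)^{-1}u\le u$ for $\epsilon>0$. Iterating, we obtain $e^{-tH_\ell}u\le u$.

The kernel of $e^{\nu t}e^{-tH_\ell}$ is the product over $j=1,2,3$ of
$$\ell^{-1}\sum_ne^{-\mu_nt}\sin n\theta\,\sin n\theta',\qquad\theta=\frac{\pi(x_j+\ell)}{2\ell},\quad\theta'=\frac{\pi(y_j+\ell)}{2\ell}.$$
For $h=0$, $\mu_n=n^2\pi^2/(8\ell^2)$ with $n\ge1$. For $h>0$, $\mu_n=2h^{-2}\sin^2(n\pi h/(4\ell))$ with $1\le n<2\ell/h$.

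Take $t=8\ell^2$. In both cases $\mu_1t\le\pi^2$, and $(\mu_n-\mu_1)t\ge4n^2-\pi^2\ge n^2$ for $n\ge2$. Since $|\sin n\theta|\le n\sin\theta$ and $\sum_{n\ge2}n^2e^{-n^2}<\frac12$, each sum is at least half its first term. Hence
$$u\ge c\,\phi_\ell\int_{\Omega_\ell}\phi_\ell u\qquad\text{on }\Omega_\ell.$$
Hölder's inequality on $\Omega_\ell$ gives
$$\frac12\le\int u^2\le\Big(\int\phi_\ell u\Big)^{2/7}\Big(\int u^6\Big)^{2/7}\Big(\int\phi_\ell^{-2/3}\Big)^{3/7}.$$
The last two factors are bounded, by the Sobolev inequality and the elementary estimate (3.14). Thus $u\ge c\phi_\ell$ on $\Omega_\ell$. Taking $\ell=R$ proves (a).

*Step 3: a global barrier.* Let $\chi=e^{-\beta|x|}$ and $\psi=\phi_R\chi\in X$. For $h>0$ and $|x|\ge K$, (A.1) gives
$$\frac{\Delta_h\chi}{\chi}\ge\frac2{h^2}\sum_{j=1}^3\Big(e^{-\beta h^2/(2|x|)}\cosh\frac{\beta hx_j}{|x|}-1\Big)\ge\beta^2-\frac C{|x|}.$$
For $h=0$ the same lower bound follows by differentiation. Also $\Delta_h\phi_R\ge-\frac{3\pi^2}{4R^2}\phi_R$, and $|x|\le\sqrt3R$ on $\Omega$.

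Both $\phi_R$ and $\chi$ are nonincreasing functions of each $|x_j|$. The cross term in $\Delta_h(\phi_R\chi)$ is therefore nonnegative. This term is $2\nabla\phi_R\cdot\nabla\chi$ for $h=0$, and
$$h^{-2}\sum_{x'}\big(\phi_R(x')-\phi_R(x)\big)\big(\chi(x')-\chi(x)\big)$$
for $h>0$. It follows that $\Delta_h\psi\ge(\beta^2-C/|x|)\psi$ for $|x|\ge K$.

Now put $\nu=\beta^2/2-1/(4K)$, so that $\nu\ge-\lambda_1+1/(4K)>0$. By (A.2), there is $L=L(K,N)\ge K$ such that
$$(-\tfrac12\Delta_h+\nu)\psi\le0\le(-\tfrac12\Delta_h+\nu)u\qquad\text{on }\Omega\cap\{|x|>L\}.$$
Apply Step 2 with $\ell=\min\{R,\ell_0\}$, where $\ell_0\in[2L+2,2L+3]$ is a multiple of $h$ if $h>0$. On $\Omega\cap\{|x|\le L+1\}$, either $\phi_\ell=\phi_R$ or $\phi_\ell\ge2^{-3/2}$. Hence $u\ge c\psi$ there.

Finally, test the two differential inequalities with $(c\psi-u)_+$, which vanishes for $|x|\le L+1$. This gives $\nu\|(c\psi-u)_+\|_{L^2}^2\le0$. Hence $u\ge c\psi$ on $\Omega$, which proves (b). ∎
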